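\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Smallest error probabilities of single-time estimators of the diffusion coefficient from one Brownian or fractional Brownian trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimates $D_f$ of the diffusion coefficient $D$ drawn from one $d$-dimensional trajectory observed for $t_0\le t\le T$. Among least-squares estimators with weights $(t_0+t)^{-\alpha}$, only $\alpha=2$ is known to give $D_f\to D$ as $\epsilon=t_0/T\to0$. Here the weight is arbitrary. We characterise all non-negative ergodic weights, and then optimise the distribution of $D_f$ over all weights, signed ones included. For Brownian motion we obtain the smallest moment-generating function exactly at every $\epsilon$. We also obtain the asymptotics, with the constant, of the smallest probability of a given relative error, and identify all weights that attain it. For fractional Brownian motion with any Hurst index $H$, the weight $t^{-1-2H}$ minimises this probability up to a bounded factor and is essentially the only one to do so. No ergodic single-time estimator, even a non-linear one, has a better error exponent.
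\end{abstract}

\tableofcontents

\section{Introduction}

A particle tracking experiment often delivers only one usable trajectory, and the diffusion coefficient $D_f$ fitted to it is a random variable. One then needs to know how likely $D_f$ is to be wrong by a given factor, and how far a better fit can reduce this probability.

Let ${\bf B}_t$ have $d$ independent centred Gaussian components with covariance $D(t^{2H}+t'^{2H}-|t-t'|^{2H})$. The Hurst index $H\in(0,1)$ is known, and $H=1/2$ is Brownian motion. A weighted least-squares fit of ${\bf B}_t^2$ gives
\begin{equation}\label{u}
u=\frac{D_f}{D}=\frac{\int {\bf B}_t^2\,\omega(dt)}{2dD\int t^{2H}\omega(dt)} .
\end{equation}
Boyer, Dean, Mej\'{\i}a-Monasterio and Oshanin \cite{source} (see also \cite{short,review}) calculated the distribution $P(u)$ for $H=1/2$ and $\omega(dt)=(t_0+t)^{-\alpha}dt$ on $[0,T]$. They showed that the estimator is ergodic, meaning that $P(u)\to\delta(u-1)$ as $\epsilon=t_0/T\to0$, only for $\alpha=2$. They also minimised the variance over all weights on $[t_0,T]$, with the result $4/[d(L+2)]$, where
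\[
L=\ln(1/\epsilon).
\]
For general $H$ the same authors found the ergodic exponent $\alpha=1+2H$ and the corresponding variance \cite{fbm}. Two-time estimators, which use increments, converge much faster and have a separate literature \cite{michalet,greb,gajda}. We do not consider them here.

The variance does not determine the probability of an error of fixed size. For an unweighted average of the square of a stationary Gaussian process, the exponential rate of this probability was found by Bryc and Dembo \cite{bryc}. Sharp asymptotics of the Bahadur--Rao type \cite{br} for given Toeplitz forms were obtained in \cite{bgl}. These results concern a prescribed quadratic form. To find the best weight one has to control all forms at once, including indefinite ones that vary arbitrarily with $\epsilon$. This is our goal.

Fix a level $x>0$, $x\ne1$. We call \emph{error probability} the probability that $u\ge x$ if $x>1$, or that $u\le x$ if $x<1$. Let $p_{\min}(x)$ be its infimum over all finite signed measures $\omega$ on $[t_0,T]$ for which Eq.~\eqref{u} is defined. For Brownian motion we prove that, as $\epsilon\to0$,
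\begin{equation}\label{main}
p_{\min}(x)\sim\frac{4\sqrt{x}\,\bigl(xe^{1-x}\bigr)^{d/2}}{|x^2-1|\sqrt{2\pi dL}}\;\epsilon^{\,d(x-1)^2/(8x)} ,
\end{equation}
and that this is asymptotically attained by
\begin{equation}\label{best}
u^{(a)}=\frac{1}{2dD(L+2a)}\left[\int_{t_0}^T\frac{{\bf B}_t^2}{t^2}\,dt+a\,\frac{{\bf B}_{t_0}^2}{t_0}+a\,\frac{{\bf B}_T^2}{T}\right],
\qquad a=\frac{2x}{1+x}.
\end{equation}
For every $H$ we determine $p_{\min}(x)$ up to a bounded factor, and we show that non-linear functions of the position cannot improve its exponent.

Section \ref{phys} explains the mechanism and Section \ref{basic} fixes the notation. Section \ref{mgf} deals with the moment-generating function and with ergodicity (Results \ref{R1} and \ref{R2}). In Section \ref{tails} we bound the tails uniformly in the weight. Section \ref{small} gives the smallest tails for continuous and for discrete records (Results \ref{R3}--\ref{R5}), and Section \ref{nonlin} treats non-linear estimators (Result \ref{R6}). Section \ref{conc} is a summary.

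\section{Physical interpretation of the bounds}\label{phys}

In the logarithmic time $s=\ln(t/t_0)$, the process ${\bf X}_s={\bf B}_t/\sqrt{2Dt^{2H}}$ is stationary \cite{lamperti}, and the observation window becomes $[0,L]$. Equation \eqref{u} turns into
\begin{equation}\label{umu}
u_\mu=\frac1d\int{\bf X}_s^2\,\mu(ds),\qquad \int\mu(ds)=1 ,
\end{equation}
where $\mu$ is the normalised image of $t^{2H}\omega(dt)$. From now on a \emph{weight} is any finite signed measure $\mu$ of total mass one. The critical power law $t^{-1-2H}$ on $[t_0,T]$ is the uniform weight $\mu_c=ds/L$ on $[0,L]$.

For $H=1/2$, consider the process $\sqrt{x}\,{\bf X}_{s/x}$. Its short-time increments are those of a particle with coefficient $D$, so such a particle can imitate it at a finite cost in relative entropy. Its position at each single time, however, is distributed as for the coefficient $xD$. During such a fluctuation all weights are misled together. The proofs below make this picture quantitative. Bounding errors by the entropy of an alternative law is an idea of Bahadur \cite{bahadur}. Here the alternative has to be sought outside the family of Brownian motions, whose laws are mutually singular.

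\section{Basic notations and definitions}\label{basic}

Positive constants $c,C$ may depend on $H$, $d$ and the level, but never on $\epsilon$ or on the weight. The symbol $\asymp$ denotes two-sided bounds with such constants.

A component $X_s$ of ${\bf X}_s$ has the correlation function
\[
r(s)=\cosh(Hs)-\tfrac12\bigl(2\sinh(|s|/2)\bigr)^{2H}.
\]
It is positive, is less than $1$ for $s\neq0$, decays exponentially, and obeys $1-r(s)\sim|s|^{2H}/2$ at the origin. Its spectral density (see \cite{np}) is
\begin{equation}\label{f}
f(\xi)=\int r(s)e^{-i\xi s}ds=\frac{\Gamma(2H+1)\sin(\pi H)}{\pi}\cosh(\pi\xi)\,|\Gamma(-H+i\xi)|^2 .
\end{equation}
To check this, continue the identity
\[
2\int_0^\infty r(s)e^{-zs}ds=\frac{2z}{z^2-H^2}-\frac{\Gamma(z-H)\Gamma(2H+1)}{\Gamma(z+H+1)}
\]
to $z=i\xi$, take the real part and use the reflection formula. Thus $f$ is smooth, even and positive, and $f\le f(0)$ because $r>0$. Stirling's expansions of $\ln\Gamma$ and its derivatives give
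\begin{equation}\label{freg}
f(\xi)\asymp(1+|\xi|)^{-1-2H},\qquad |(\ln f)'|+|(\ln f)''|\le C .
\end{equation}
For $H=1/2$ one has $r(s)=e^{-|s|/2}$ and $f(\xi)=1/(\xi^2+1/4)$.

Let $\mathcal T$ be the set of logarithmic times at which the trajectory is recorded, and let $\mathcal H$ be the real Hilbert space spanned by the $X_s$, $s\in\mathcal T$. We may replace it by any Hilbert space spanned by vectors $\phi_s$ with $\langle\phi_s,\phi_{s'}\rangle=r(s-s')$. To a finite signed measure $\nu$ on $\mathcal T$ we attach the self-adjoint trace-class operator $A_\nu=\int\phi_s\otimes\phi_s\,\nu(ds)$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm,
\[
\tr A_\nu=\nu(\mathcal T),\qquad \|A_\nu\|_2^2=\iint r^2(s-s')\,\nu(ds)\nu(ds').
\]
The last expression vanishes only for $\nu=0$, since $r^2$ has a strictly positive Fourier transform.

If $\lambda_j$ are the eigenvalues of $A_\mu$, then $u_\mu=d^{-1}\sum_{i=1}^d\sum_j\lambda_j\eta_{ij}^2$ with independent standard normal variables $\eta_{ij}$. Hence
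\[
\Var(u_\mu)=\frac2d\|A_\mu\|_2^2,\qquad \E\{(u_\mu-u_{\mu'})^2\}=\frac2d\|A_\mu-A_{\mu'}\|_2^2 ,
\]
and the moment-generating function is
\begin{equation}\label{Phi}
\Phi_\mu(\sigma)=\E\{e^{-\sigma u_\mu}\}=\det(1-\tau A_\mu)^{-d/2},\qquad \tau=-2\sigma/d .
\end{equation}
This holds when $1-\tau A_\mu>0$; otherwise $\Phi_\mu(\sigma)=\infty$. The error probability $p_\mu(x)$ of $u_\mu$ obeys the Chernoff bound
\begin{equation}\label{Jmu}
p_\mu(x)\le e^{-J_\mu},\qquad J_\mu=\frac d2\sup_{\tau:\,1-\tau A_\mu>0}\bigl[\tau x+\ln\det(1-\tau A_\mu)\bigr].
\end{equation}

Finally, we formalise the misleading fluctuation of Section \ref{phys}. A \emph{comparison operator} for the level $x$ is a self-adjoint $\Sigma$ on $\mathcal H$ such that $\Sigma-1$ is trace class and
\begin{equation}\label{comp}
m\le\Sigma\le1/m,\qquad \langle\phi_s,\Sigma\phi_s\rangle=x\quad\text{for all }s\in\mathcal T .
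\end{equation}
The number $m\in(0,1)$ will depend only on $x$ and $H$. Note that $\tr(A_\mu\Sigma)=x$ for every weight on $\mathcal T$. We put
\begin{equation}\label{Jv}
J=\frac d2\tr(\Sigma-1-\ln\Sigma),\qquad v^2=\frac d2\|\Sigma-1\|_2^2,\qquad p_0=\frac{e^{-J}}{\sqrt{2\pi}\,v}.
\end{equation}
By Eq.~\eqref{comp}, $J\asymp v^2$.

\section{The moment-generating function for arbitrary weights}\label{mgf}

\subsection{Ergodicity of non-negative weights}

Let $\mu\ge0$ be a weight on the whole line, and let $q=\sup_s\mu([s,s+1])$. This is the largest share of $t^{2H}\omega(dt)$ carried by a window $[t,et]$. The top eigenvalue $\lambda_1$ of $A_\mu$ is also the norm of the kernel $r(s-s')$ on $L^2(\mu)$. Testing $A_\mu$ on $\phi_s$, and using Schur's test, we get
\[
cq\le\sup_s\int r^2(s-s')\mu(ds')\le\lambda_1\le\sup_s\int r(s-s')\mu(ds')\le Cq .
\]
For $|\tau|\lambda_1\le1/2$ we have $\ln\det(1-\tau A_\mu)\ge-\tau-\tau^2\lambda_1$. Choosing $\tau$ with the sign of $x-1$ and $|\tau|=\min(1,|x-1|)/(2\lambda_1)$ gives $J_\mu\ge c/q$. On the other hand, $u_\mu\ge\lambda_1\eta_{11}^2/d$, which gives a lower bound on the right tail.

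\begin{result}\label{R1}
For every $H$ and every non-negative weight, $p_\mu(x)\le e^{-c/q}$. If $x>1$, then also $p_\mu(x)\ge e^{-C/q}$. Hence a family of non-negative weights is ergodic if and only if $q\to0$.
\end{result}

For $\omega(dt)=(t_0+t)^{-\alpha}dt$ on $[0,T]$, the density of $\mu$ is proportional to $e^{(1+2H)s}(1+e^s)^{-\alpha}$ for $s\le L$. So $q\asymp|\alpha-1-2H|+1/L$, uniformly for bounded $\alpha$ and $L\ge1$. The ergodicity statements of \cite{source,fbm} are this special case.

\subsection{The smallest moment-generating function for $H=1/2$}\label{bm}

Let $\mathcal T=[0,L]$. On the Sobolev space $H^1[0,L]$ consider the norms
\[
\|h\|_{(\kappa)}^2=\int_0^L(h'^2+\kappa^2h^2)\,ds+\kappa\bigl[h^2(0)+h^2(L)\bigr],\qquad\kappa>0 .
\]
Integration by parts shows that the reproducing kernel is $e^{-\kappa|s-s'|}/(2\kappa)$. We may therefore take for $\mathcal H$ the space with $\kappa=1/2$, where $\langle\phi_s,h\rangle=h(s)$. Now set $\kappa=1/(2x)$. Then $\|h\|^2_{(\kappa)}=\langle h,(1-A_\nu)h\rangle$ with
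\begin{equation}\label{nu}
\nu=\bigl(\tfrac14-\kappa^2\bigr)ds+\bigl(\tfrac12-\kappa\bigr)(\delta_0+\delta_L)=\tau_*\mu_*,
\qquad \tau_*=\frac{x^2-1}{4x^2}L+\frac{x-1}{x}.
\end{equation}
Here $\mu_*$ is precisely the weight of the estimator in Eq.~\eqref{best}.

Put $\Sigma=(1-A_\nu)^{-1}$. The function $\Sigma\phi_s$ reproduces the value at $s$ for the norm $\|\cdot\|_{(\kappa)}$, so that
\begin{equation}\label{ker}
\langle\phi_s,\Sigma\phi_{s'}\rangle=x\,e^{-|s-s'|/(2x)} .
\end{equation}
Comparing the two norms term by term, we see that $\Sigma$ is a comparison operator with $m=\min(x^2,x^{-2})$. Further,
\[
\partial_\kappa\ln\det(1-A_\nu)=-\tr(\Sigma\,\partial_\kappa A_\nu)=-x\,\partial_\kappa\tau_*=L+1/\kappa .
\]
The determinant equals $1$ at $\kappa=1/2$, and therefore
\begin{equation}\label{det}
\det(1-A_\nu)=2\kappa\,e^{(\kappa-1/2)L}.
\end{equation}

For any other weight $\mu$ on $[0,L]$ we write
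\begin{equation}\label{W}
1-\tau_*A_\mu=\Sigma^{-1/2}(1-W)\Sigma^{-1/2},\qquad W=\tau_*\Sigma^{1/2}(A_\mu-A_{\mu_*})\Sigma^{1/2}.
\end{equation}
Here $\tr W=\tau_*(x-x)=0$. If $1-W>0$, then $\det(1-W)\le e^{-\tr W}=1$, with equality only for $W=0$, that is, for $\mu=\mu_*$. If not, the moment-generating function of $u_\mu$ is infinite at $\tau_*$. As $x$ runs over $(0,\infty)$, $\tau_*$ increases from $-\infty$ to $L/4+1$. We thus obtain the following.

\begin{result}\label{R2}
Let $H=1/2$, $0<\epsilon<1$, $\sigma>-d(L+4)/8$ and $\sigma\ne0$. Define $x$ by $\tau_*=-2\sigma/d$. Over all weights on $[0,L]$,
\begin{equation}\label{env}
\min_\mu\Phi_\mu(\sigma)=x^{d/2}\,\epsilon^{\,d(1-x)/(4x)},
\end{equation}
and the estimator in Eq.~\eqref{best} is the only minimiser.
\end{result}

The term of order $\sigma^2$ in Eq.~\eqref{env} returns the minimal variance $4/[d(L+2)]$ of \cite{source}, which belongs to $a=1$. The optimality condition, a constant diagonal in Eq.~\eqref{ker}, is of the Kiefer--Wolfowitz type \cite{kw}. A related maximisation of determinants, for Dirichlet Schr\"odinger operators with a norm constraint on the potential, was solved in \cite{acf}.

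\subsection{The critical power law for arbitrary $H$}\label{crit}

Introduce the rate function of \cite{bryc},
\begin{equation}\label{I}
I_H(x)=\frac12\sup_{\theta<1/f(0)}\Bigl[\theta x+\int\ln(1-\theta f)\frac{d\xi}{2\pi}\Bigr],
\qquad I_{1/2}(x)=\frac{(x-1)^2}{8x}.
\end{equation}
As $\theta$ goes from $-\infty$ to $1/f(0)$, the integral $\int f(1-\theta f)^{-1}d\xi/2\pi$ increases from $0$ to $\infty$, because $f(0)-f(\xi)=O(\xi^2)$. The supremum is attained where this integral equals $x$, and from now on $\theta$ denotes that point. With $b=\theta f/(1-\theta f)$ and $\psi(y)=y-\ln(1+y)$,
\begin{equation}\label{I2}
\int f(1+b)\frac{d\xi}{2\pi}=x,\qquad I_H(x)=\frac12\int\psi(b)\frac{d\xi}{2\pi}>0 .
\end{equation}
The function $I_H$ is finite and convex on $(0,\infty)$, hence continuous.

We now use Berezin's convexity argument \cite{berezin}. Let $e_j$ be an orthonormal eigenbasis of the kernel $r(s-s')$ on $L^2[0,L]$. The eigenvalues of $LA_{\mu_c}$ are $\int f|\hat e_j|^2d\xi/2\pi$. Each $|\hat e_j|^2/2\pi$ is a probability density, and $\sum_j|\hat e_j(\xi)|^2=L$ by Parseval's identity. Jensen's inequality gives $\ln\det(1-\theta LA_{\mu_c})\ge L\int\ln(1-\theta f)\,d\xi/2\pi$, so that
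\begin{equation}\label{Jc}
J_{\mu_c}\ge dL\,I_H(x)\qquad\text{for every }L>0 .
\end{equation}

\section{Tails of the distribution for arbitrary weights}\label{tails}

The Chernoff bound limits $p_\mu$ only from above. We now bound it from below, uniformly in $\mu$.

\subsection{Tilting of the distribution}

Write $A=A_\mu$. On the interval where $1-\tau A>0$, the function $\sum_j\lambda_j/(1-\tau\lambda_j)$ increases strictly from $0$ or $-\infty$ to $+\infty$, and equals $1$ at $\tau=0$. It takes the value $x$ at one point $\tau$, which has the sign of $x-1$ and realises the supremum in Eq.~\eqref{Jmu}. With $S=(1-\tau A)^{-1}$,
\begin{equation}\label{S}
\tr(S-1)=\tau x,\qquad J_\mu=\frac d2\tr(S-1-\ln S).
\end{equation}
The error event is $\{Y\ge0\}$, where $Y=d\tau(u_\mu-x)/2$. Tilting the probability by $e^{Y}$ gives the $\eta_{ij}$ the variances $(1-\tau\lambda_j)^{-1}$. Consequently
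\begin{equation}\label{tilt}
p_\mu(x)=e^{-J_\mu}\,\E\{e^{-v_\mu Z};\,Z\ge0\},\qquad v_\mu^2=\frac d2\|S-1\|_2^2 .
\end{equation}
Here $Z=\sum_kc_k(\eta_k^2-1)$ has unit variance, the $\eta_k$ are independent standard normal variables, and the $c_k$ are the eigenvalues of $(S-1)/(2v_\mu)$, each repeated $d$ times. We need two estimates of the last expectation.

Suppose first that $v_\mu\to\infty$ and $\max|c_k|\to0$. The characteristic function of $Z$ then tends to $e^{-\zeta^2/2}$. Once all $c_k^2\le1/8$, its modulus obeys
\[
\prod_k(1+4c_k^2\zeta^2)^{-1/4}\le(1+\zeta^2/2)^{-1},
\]
by concavity of the logarithm and $\sum c_k^2=1/2$. So the density of $Z$ converges uniformly to the normal one, and
\begin{equation}\label{sharp}
\E\{e^{-v_\mu Z};\,Z\ge0\}\sim\frac{1}{\sqrt{2\pi}\,v_\mu}.
\end{equation}

Now let the $c_k$ be arbitrary, and at first finite in number. Since $\E\{Z^4\}\le15$, H\"older's inequality gives $\E|Z|\ge15^{-1/2}$. The positive and negative parts of $Z$ therefore have means above $1/8$. By the Cauchy--Schwarz inequality, the events $Z>1/16$ and $Z<0$ both have probability at least $1/256$.

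For $0<h\le1/16$ let $F=\min(\max(Z,0),h)/h$, so that $\E|F-\E F|\ge1/256$. We apply the Gaussian inequality $\E|F-\E F|\le\sqrt{\pi/2}\,\E|\nabla F|$, valid for locally Lipschitz functions of a standard normal vector \cite{pisier}. The moments of $|\nabla Z|^2=4\sum c_k^2\eta_k^2$ are bounded independently of the $c_k$. Hence, by H\"older's inequality,
\[
h\le C\,\E\{|\nabla Z|;\,0\le Z\le h\}\le C\,\Prob(0\le Z\le h)^{8/9}.
\]
The resulting bound on the probability passes to infinite sums because $[0,h]$ is closed. Taking $h=1/(16+v_\mu)$, we find that in all cases
\begin{equation}\label{crude}
\E\{e^{-v_\mu Z};\,Z\ge0\}\ge c\,(1+v_\mu)^{-9/8}.
\end{equation}

\subsection{A lower bound common to all weights}\label{common}

Let $\Sigma$ be a comparison operator with $v\ge1$. Define the deficit of the weight by $\Delta=J-J_\mu$. Let $z_j>0$ and $e_j$ be the eigenvalues and an orthonormal eigenbasis of $R=\Sigma^{-1/2}S\Sigma^{-1/2}$, and put $m_j=\langle e_j,\Sigma e_j\rangle\ge m$. The operator $R-1$ is trace class. From $\tr(A\Sigma)=x$ and Eq.~\eqref{S},
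\[
\sum_j(z_j^{-1}-1)=\tr(\Sigma-1)-\tau x=\tr(\Sigma-S)=-\sum_jm_j(z_j-1).
\]
Together with $\det R=\det S/\det\Sigma$, this yields two identities:
\begin{gather}
\Delta=\frac d2\sum_jk(z_j),\qquad k(z)=z^{-1}-1+\ln z,\label{pyth}\\
\sum_j(z_j-1)(m_j-z_j^{-1})=0.\label{bal}
\end{gather}
The first is an instance of Csisz\'ar's Pythagorean identity \cite{csiszar}, and shows that $\Delta\ge0$. A weight might still compensate for its deficit by a small prefactor in Eq.~\eqref{tilt}. To exclude this we bound $R-1$ in two ways.

First, $k(z)=\int_1^z(y-1)y^{-2}dy\ge(z-1)^2/[2\max(1,z)^2]$, while Eq.~\eqref{pyth} gives $\ln z_j\le1+2\Delta$. Therefore
\begin{equation}\label{b1}
\|R-1\|_2\le Ce^{2\Delta}\sqrt\Delta .
\end{equation}

Second, call $j$ large if $z_j>2/m$, and small otherwise. The same bound on $k$ gives $\sum_{\rm small}(z_j-1)^2\le C\Delta$. In Eq.~\eqref{bal} a large term is at least $m(z_j-1)/2$, and a small term is at least $(z_j-1)(m_j-1)$. Since $\sum_j(m_j-1)^2\le\|\Sigma-1\|_2^2$, the Cauchy--Schwarz inequality gives $\sum_{\rm large}(z_j-1)\le Cv\sqrt\Delta$. Therefore
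\begin{equation}\label{b2}
\|R-1\|_2\le Cv\sqrt\Delta .
\end{equation}
Note also that $|v_\mu-v|\le C\|S-\Sigma\|_2\le C\|R-1\|_2$.

Consider now any sequence of sets $\mathcal T$, comparison operators and weights, with $x$ and $m$ fixed and $v\to\infty$. Along the terms with $\Delta\le\frac14\ln v$, Eq.~\eqref{b1} gives $\|S-\Sigma\|_2=o(v)$. Then $v_\mu\sim v$ and the operator norm of $S-1$ is $o(v)$. So Eq.~\eqref{sharp} applies and
\begin{equation}\label{ratio}
p_\mu(x)\sim e^{\Delta}p_0 .
\end{equation}
Along the terms with $\Delta>\frac14\ln v$, Eqs.~\eqref{crude} and \eqref{b2} give
\[
\frac{p_\mu(x)}{p_0}\ge\frac{c\,e^{\Delta}}{v^{1/8}(1+\Delta)^{9/16}}\ge\frac{c\,e^{\Delta/2}}{(1+\Delta)^{9/16}}\to\infty .
\]
Altogether, whenever $v\to\infty$:
\begin{itemize}
\item[(i)] $\inf_\mu p_\mu(x)\ge(1-o(1))\,p_0$;
\item[(ii)] $p_\mu(x)/p_0$ stays bounded if and only if $\Delta$ does, and then Eq.~\eqref{ratio} holds;
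\item[(iii)] $p_\mu(x)/p_0\to1$ if and only if $\Delta\to0$.
\end{itemize}

\subsection{Weights with a bounded deficit}

Let $v\to\infty$, and let $\mu,\mu'$ have bounded deficits $\Delta,\Delta'$. In this subsection the constants may depend on that bound. By Eq.~\eqref{pyth} the $z_j$ stay in a compact subset of $(0,\infty)$, so $\|R^{-1}-1\|_2\le C\sqrt\Delta$. Since $R^{-1}-1=\Sigma^{1/2}(1-\Sigma^{-1}-\tau A)\Sigma^{1/2}$, and likewise for $\mu'$, we obtain
\[
\|\tau A-\tau'A'\|_2\le C\sqrt{\Delta+\Delta'},\qquad \|\tau'A'\|_2\le Cv .
\]
The identity $(x-1)(\tau-\tau')=\tr[(\tau A-\tau'A')(\Sigma-1)]$ gives $|\tau-\tau'|\le Cv\sqrt{\Delta+\Delta'}$. Next, $J-\Delta=J_\mu\le d\tau(x-1)/2$ gives $|\tau|\ge cv^2$. The same holds for $\tau'$, so $\|A'\|_2\le C/v$. Inserting these bounds in $\tau(A-A')=(\tau A-\tau'A')-(\tau-\tau')A'$, we find
\begin{equation}\label{rigid}
\E\{(u_\mu-u_{\mu'})^2\}\le C(\Delta+\Delta')/v^4 .
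\end{equation}

\section{The smallest tails in $d$ dimensions}\label{small}

\subsection{Brownian trajectories recorded continuously}

Take $\Sigma$ from Section \ref{bm}. For the weight $\mu_*$ we have $S=\Sigma$, so $\Delta=0$. By (i) and (iii), $p_{\min}\sim p_{\mu_*}\sim p_0$ as soon as $v\to\infty$. Equations \eqref{nu} and \eqref{det} give
\[
J=\frac{d(x-1)^2}{8x}L+\frac d2(x-1-\ln x).
\]
Since $\Sigma-1=A_\nu\Sigma$, Eq.~\eqref{ker} gives
\[
v^2=\frac{dx^2}{2}\iint e^{-|s-s'|/x}\nu(ds)\nu(ds')=\frac{d(x^2-1)^2}{16x}L+O(1).
\]
Substitution in Eq.~\eqref{Jv} produces Eq.~\eqref{main}.

If another family of weights has $p_\mu\sim p_{\min}$, then $\Delta\to0$, and Eq.~\eqref{rigid} gives $\E\{(u_\mu-u_{\mu_*})^2\}=o(L^{-2})$. Conversely, this condition makes $\|W\|_2\to0$ in Eq.~\eqref{W}. Using $\tau_*$ as a trial value in Eq.~\eqref{Jmu}, and $\tr W=0$, we get for small $\epsilon$
\[
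\Delta\le-\frac d2\ln\det(1-W)\le\frac d2\|W\|_2^2\to0 .
\]

\begin{result}\label{R3}
For $H=1/2$, any $d$ and any fixed $x>0$, $x\ne1$, the smallest error probability over all weights on $[0,L]$ obeys Eq.~\eqref{main}. A family of weights satisfies $p_\mu(x)\sim p_{\min}(x)$ if and only if
\[
\E\{(u_\mu-u^{(a)})^2\}=o(L^{-2}),\qquad a=2x/(1+x).
\]
\end{result}

For two amplitudes, a direct calculation gives $L^2\,\E\{(u^{(a)}-u^{(a')})^2\}\to4(a-a')^2/d$. So no family of weights attains the sharp constant at two different levels. The minimum-variance estimator, $a=1$, attains it at none.

For $0<\delta<1$, the smallest value of $\Prob(|u-1|\ge\delta)$ is also given by Eq.~\eqref{main}, with $x=1+\delta$. Indeed, $u^{(a)}\ge Lu_{\mu_c}/(L+2a)$ and $I_{1/2}(1-\delta)>I_{1/2}(1+\delta)$, so the left tail of $u^{(a)}$ is negligible by Eq.~\eqref{Jc}.

\subsection{Brownian trajectories recorded at discrete time moments}

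Let the recording times be $0<t_1<\dots<t_N$. For $1\le j<N$ define $\beta_j$ and $\gamma_j$ by
\[
\beta_j=\tfrac12\ln(t_{j+1}/t_j),\qquad x\sinh\gamma_j=\sinh\beta_j ,
\]
and put $\beta_j=\gamma_j=\infty$ for $j=0,N$. A Gaussian Markov chain with variance $x$ and neighbour correlations $e^{-\gamma_j}$ has the inverse covariance form
\[
\sum_{j=1}^{N-1}\frac{(h_{j+1}-h_j)^2}{2x\sinh\gamma_j}+\frac1{2x}\sum_{j=1}^N\Bigl(\tanh\frac{\gamma_{j-1}}2+\tanh\frac{\gamma_j}2\Bigr)h_j^2 .
\]
For $x=1$ this is the squared norm of $\mathcal H$, and the first sum does not depend on $x$. So the form equals $\langle h,(1-A_\nu)h\rangle$, where $\nu$ has the masses
\begin{equation}\label{disc}
\nu_j=\frac{n_{j-1}+n_j}{2},\qquad n_j=\tanh\frac{\beta_j}2-\frac1x\tanh\frac{\gamma_j}2 .
\end{equation}
The function $\tanh(\frac12\operatorname{arsinh}z)$ is increasing and concave for $z\geq0$, so the ratio $\tanh(\gamma_j/2)/\tanh(\beta_j/2)$ lies between $1$ and $1/x$. Hence all $\nu_j$ have the sign of $x-1$, and $\Sigma=(1-A_\nu)^{-1}$ is again a comparison operator with $m=\min(x^2,x^{-2})$.

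Its determinant is the ratio of the two covariance determinants, namely $x\prod_{j=1}^{N-1}e^{\beta_j-\gamma_j}$. Thus
\begin{equation}\label{Jdisc}
\begin{aligned}
J&=\frac d2\Bigl[x-1-\ln x+\sum_{j=1}^{N-1}(xn_j+\gamma_j-\beta_j)\Bigr],\\
v^2&=\frac{dx^2}2\sum_{j,k}\nu_j\nu_k\exp\Bigl(-2\sum_{\min(j,k)\le l<\max(j,k)}\gamma_l\Bigr).
\end{aligned}
\end{equation}
The weight proportional to $\nu$ has zero deficit. For any weight, $|x-1|=|\tr A_\mu(\Sigma-1)|\le v\sqrt{\Var(u_\mu)}$, so $v\to\infty$ if the variance can be made to vanish. Statements (i) and (iii) now apply.

\begin{result}\label{R4}
Let $H=1/2$. Take any sequence of finite recording schedules for which the minimal variance tends to zero, for example $t_j=jt_1$ with $N\to\infty$. The smallest error probability over all weights is asymptotic to $e^{-J}/(\sqrt{2\pi}\,v)$, with $J$ and $v$ from Eq.~\eqref{Jdisc}. It is asymptotically attained by $\omega_j\propto\nu_j/t_j$.
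\end{result}

\subsection{Fractional Brownian trajectories}\label{frac}

Without the Markov property we need a different comparison operator. Realise $\mathcal H$ as the closed real span of $\phi_s=\sqrt{f(\xi)}\,e^{is\xi}$, $0\le s\le L$, in $L^2(d\xi/2\pi)$. With $b$ from Section \ref{crit}, define $\Sigma$ on $\mathcal H$ by
\begin{equation}\label{SigH}
\langle h_1,\Sigma h_2\rangle=\int(1+b)\,\bar h_1h_2\,\frac{d\xi}{2\pi}.
\end{equation}
The function $1+b=1/(1-\theta f)$ is even and bounded away from $0$ and $\infty$. Together with Eq.~\eqref{I2}, this gives Eq.~\eqref{comp}. It remains to bound the traces, with an error that does not grow with $L$.

Fix a smooth probability density $\varphi$ supported in $[-1,1]$, and let $\chi=\varphi*\mathbf 1_{[-1,L+1]}$. Then $\chi=1$ on $[0,L]$, $\int\chi^2\le L+2$ and $|\zeta\hat\chi(\zeta)|\le2|\hat\varphi(\zeta)|$. Let $h=\sqrt f\,G$, where $G$ is a finite complex combination of the $e^{is\xi}$ with $s\in[0,L]$. Fourier inversion gives $G(\xi)=\int\hat\chi(\zeta)G(\xi+\zeta)\,d\zeta/2\pi$, whence
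\[
|h(\xi)|^2\le\|h\|^2\int|\hat\chi(\zeta)|^2\frac{f(\xi)}{f(\xi+\zeta)}\frac{d\zeta}{2\pi}.
\]
By Eq.~\eqref{freg}, $|(1/f)''|\le C/f$ and $f(\xi)/f(\xi+\zeta)\le C(1+|\zeta|)^3$. Taylor's formula then gives
\[
\frac12\Bigl[\frac{f(\xi)}{f(\xi+\zeta)}+\frac{f(\xi)}{f(\xi-\zeta)}\Bigr]\le1+C\zeta^2(1+|\zeta|)^3 .
\]
As $|\hat\chi|$ is even and $\hat\varphi$ decays rapidly, we obtain $|h(\xi)|^2\le(L+\ell)\|h\|^2$, where $\ell$ depends on $H$ only. This extends to the closed complex span. Applying it to finite sums $h=\sum_j\overline{e_j(\xi)}\,e_j$, we see that every orthonormal basis of $\mathcal H$ obeys
\begin{equation}\label{christ}
\sum_j|e_j(\xi)|^2\le L+\ell\qquad\text{for all }\xi .
\end{equation}

Since $b$ is integrable and has constant sign, $\Sigma-1$ is trace class. Take for $e_j$ its eigenbasis. Jensen's inequality for the convex function $\psi\ge0$ gives
\begin{equation}\label{JH}
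J=\frac d2\sum_j\psi\Bigl(\int b\,|e_j|^2\frac{d\xi}{2\pi}\Bigr)\le\frac d2\int\psi(b)\sum_j|e_j|^2\frac{d\xi}{2\pi}\le d(L+\ell)I_H(x).
\end{equation}
By Eq.~\eqref{Jc}, $dLI_H(x)\le J_{\mu_c}\le J$. So $v^2\asymp J\asymp L$, and the deficit of $\mu_c$ is at most $d\ell I_H(x)$. We can now use (i), (ii) and Eq.~\eqref{rigid}.

\begin{result}\label{R5}
For every $H\in(0,1)$, any $d$ and any fixed $x>0$, $x\ne1$, as $\epsilon\to0$,
\[
p_{\min}(x)\asymp\frac{\epsilon^{\,dI_H(x)}}{\sqrt L},\qquad
\limsup\frac{p_{\mu_c}(x)}{p_{\min}(x)}\le e^{d\ell I_H(x)} .
\]
Any family of weights on $[0,L]$ with $p_\mu(x)=O(p_{\min}(x))$ satisfies $\E\{(u_\mu-u_{\mu_c})^2\}=O(L^{-2})$.
\end{result}

The single weight $t^{-1-2H}$ is thus optimal up to a bounded factor at every level. Any estimator that does as well, even at one level, differs from it by $O(1/L)$ in root mean square. This is much less than its own fluctuations, which are of order $L^{-1/2}$.

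\section{Non-linear single-time estimators}\label{nonlin}

One might hope to do better by averaging $|{\bf B}_t|$, $\ln{\bf B}_t^2$ or a truncated square. Let
\[
U=\int F(t,{\bf B}_t)\,\varrho(dt),
\]
where $F$ is measurable and $\varrho$ is a finite positive measure on $[t_0,T]$. Both may depend on $t_0$ and $T$, but not on $D$. We assume that $\int(\E\{F^2(t,{\bf B}_t)\})^{1/2}\varrho(dt)<\infty$ for every $D$.

A \emph{single-time estimator} is a fixed measurable function $D_f=\Psi(U_1,\dots,U_n)$ of finitely many such functionals. We call it \emph{ergodic} if, for every $D>0$, the vector $(U_1,\dots,U_n)$ converges in mean square as $\epsilon\to0$ to a non-random point at which $\Psi$ is continuous and equals $D$.

Fix $D$ and a level $y\ne1$, and take the operator of Eq.~\eqref{SigH} for this level. Let $\mathbb Q$ be the law under which the components of ${\bf X}$ on $[0,L]$ are independent centred Gaussian processes with covariance $\langle\phi_s,\Sigma\phi_{s'}\rangle=y\rho(s-s')$. The functions $r$ and $\rho$ are the characteristic functions of the even probability densities
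\[
g_0=\frac{f}{2\pi},\qquad g=\frac{f(1+b)}{2\pi y}\asymp g_0 .
\]
We shall show that under $\mathbb Q$ every ergodic estimator converges to the wrong value $yD$.

\subsection{Comparison of convolution powers}

Put $a_k=k^{1/(2H)}$. We claim that, uniformly in $k\ge1$ and $\xi$,
\begin{equation}\label{conv}
c\,g^{*k}(\xi)\le\frac{k}{(a_k+|\xi|)^{1+2H}}\le C\,g_0^{*k}(\xi).
\end{equation}
Such bounds are known for lattice walks \cite{bl}. We give the usual one-big-jump proof for densities, taking $\xi\ge0$.

For some $c_0\in(0,1)$ we have $g\ge c_0g_0$, and so
\[
|\rho(s)|\le1-c_0(1-r(s))\le\exp[-c\min(|s|^{2H},1)].
\]
Also $\rho$ is square integrable. Fourier inversion gives $g^{*k}\le C/a_k$ for $k\geq2$, and this is clear for $k=1$. It proves the first inequality for $\xi\le a_k$.

For $\xi>a_k$ put $M=1+1/(2H)$ and $z=\xi/(2M)$. Regard $g^{*k}$ as the density of a sum of $k$ jumps. Configurations with a jump of modulus above $z$ contribute at most $k\sup_{|\zeta|>z}g(\zeta)\le Ck\xi^{-1-2H}$.

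The other configurations require $k\ge2$. Split the jumps into two groups of at least $k/3$ each; one of the groups must sum to at least $Mz$. Choose $\lambda>0$ with $e^{\lambda z}=\xi^{2H}/k$. By symmetry,
\[
\int_{-z}^ze^{\lambda\zeta}g(\zeta)\,d\zeta\le1+\frac{e^{\lambda z}}{z^2}\int_{-z}^z\zeta^2g(\zeta)\,d\zeta\le1+\frac Ck .
\]
We use the exponential Chebyshev inequality for that group and the bound $C/a_k$ for the density of the other. The contribution is at most $Ca_k^{-1}e^{-\lambda Mz}=Ck\xi^{-1-2H}$, as required.

We turn to the second inequality. By the properties of $r$ listed in Section \ref{basic}, $r^k(s/a_k)\to\exp(-|s|^{2H}/2)$ in $L^1$. So $a_kg_0^{*k}(a_k\,\cdot)$ converges uniformly to a symmetric stable density, which is positive everywhere. Each $g_0^{*k}$ is continuous and positive, so the inequality holds for $\xi\le Ka_k$, for any fixed $K$.

Let $\xi>Ka_k$ with $K$ large. By a union bound and Chebyshev's inequality for the truncated jumps, $k-1$ given jumps and their sum all have modulus below $\xi/2$ with probability at least $1-Ck\xi^{-2H}\ge1/2$. The remaining jump must then lie in $(\xi/2,3\xi/2)$. The $k$ choices of this jump are disjoint, so $g_0^{*k}(\xi)\ge ck\xi^{-1-2H}$. This proves Eq.~\eqref{conv}.

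\subsection{The optimal exponent}

At each single time, ${\bf B}_t$ has the same distribution under $\mathbb Q$ as under the law $\Prob_{yD}$ of the motion with coefficient $yD$. So $U$ has the same mean under both laws.

Expand ${\bf z}\mapsto F(t,\sqrt{2yD}\,t^H{\bf z})$ in normalised Hermite polynomials, with multi-indices ${\bf k}$ and coefficients $F_{\bf k}(t)$. Let $\nu_{\bf k}$ be the finite measure $F_{\bf k}(t)\varrho(dt)$, written in logarithmic time. Mehler's formula gives
\[
\Var_{\mathbb Q}(U)=\sum_{{\bf k}\ne0}\iint\rho^{|{\bf k}|}(s-s')\,\nu_{\bf k}(ds)\nu_{\bf k}(ds')=\sum_{{\bf k}\ne0}\int|\hat\nu_{\bf k}|^2\,g^{*|{\bf k}|}\,d\xi .
\]
The series converges absolutely by the assumption on $F$. Under $\Prob_{yD}$ the same formula holds with $g_0$ in place of $g$. Equation \eqref{conv} therefore gives
\[
\Var_{\mathbb Q}(U)\le C\,\Var_{\Prob_{yD}}(U),
\]
with $C$ independent of $F$, $\varrho$ and $\epsilon$. Hence an ergodic estimator tends to $yD$ in $\mathbb Q$-probability.

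Take $y>x$ if $x>1$, and $0<y<x$ if $x<1$. The error event $\mathcal E$ at the level $x$ then has $\mathbb Q(\mathcal E)\to1$. In the eigenbasis of $\Sigma$ both $\mathbb Q$ and $\Prob_D$ are products of normal laws, and the relative entropy of $\mathbb Q$ with respect to $\Prob_D$ is $J$. Relative entropy cannot increase when only the occurrence of $\mathcal E$ is observed. With Eq.~\eqref{JH} this gives
\[
\mathbb Q(\mathcal E)\ln\frac1{\Prob_D(\mathcal E)}\le J+\ln2\le d(L+\ell)I_H(y)+\ln2 .
\]
We divide by $L$, let $\epsilon\to0$, and then let $y\to x$.

\begin{result}\label{R6}
For every $H\in(0,1)$, $d$, $D$ and fixed $x>0$, $x\neq1$, any ergodic single-time estimator has error probability at least $\epsilon^{\,dI_H(x)+o(1)}$. By Result \ref{R5}, the least-squares estimator with the weight $t^{-1-2H}$ attains this exponent at all levels simultaneously.
\end{result}

\section{Conclusions}\label{conc}

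The exponent $\alpha=2$ was singled out in \cite{source} as the only ergodic one among power laws, and as the choice selected by minimising the variance. We have found that many other weights are ergodic: a non-negative weight only has to give a vanishing share to each window $[t,et]$. The tails of the distribution single out the critical power law among all weights. For every Hurst index it minimises the error probability up to a bounded factor, every weight that does so gives the same estimator to order $1/\ln(1/\epsilon)$, and no ergodic non-linear single-time estimator has a better exponent.

For Brownian motion we obtained the smallest moment-generating function exactly. We also obtained the smallest error probability with its constant, for both continuous and discrete records. Attaining the constant requires end-point corrections that depend on the tolerated error. For $H\ne1/2$ we have not determined the constant or the corresponding corrections.

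\end{document}
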